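# Quadratic Losses Are Not the Worst Case for Stochastic Dual Newton Ascent

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Dual Newton Ascent (SDNA) has a sharp convergence rate on quadratic problems and a much weaker guarantee when a separable convex term is present. Its authors suggested that the difference comes from their analysis. We show that the difference is real, even if the quadratic rate is replaced by its worst value $\sigma^{quad}$ over *all* separable quadratic terms. In dimension $n$, the rate $(\sigma^{quad}/24)^{n-1}$ is valid for every separable convex term, and the exponent $n-1$ is optimal. We construct a bound-constrained problem with $\sigma^{quad}\ge 1/100$ on which the method needs $2^{\Omega(\sqrt n)}$ iterations to halve the error. For uniformly random minibatches, we construct data on which every smooth quadratic loss needs $O(1)$ passes per digit of accuracy, while a squared hinge loss needs $\Omega(n^{1/4-\varepsilon})$ passes for the first digit.

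## 1 Introduction

Dual methods for empirical risk minimization (ERM) with an L2 regularizer minimize the sum of a quadratic function, which encodes the data, and a separable function, which encodes the losses. SDNA (Qu et al., 2015) repeatedly minimizes this sum exactly over a random set of coordinates.

For quadratic objectives, Qu et al. obtain a rate $\sigma_1$ equal to the smallest eigenvalue of an expected projection. This quantity also governs sketch-and-project methods (Gower & Richtárik, 2015). It can be far better than the condition number suggests (Rodomanov & Kropotov, 2020; Mutný et al., 2020; Dereziński & Rebrova, 2022). For general separable terms, Qu et al. prove only a smaller rate $\sigma_1^{prox}$, and in their Section 3.1 they attribute the loss to the proof rather than to the algorithm.

Later global bounds for composite block Newton methods still involve condition numbers (Doikov & Richtárik, 2018; Hanzely et al., 2020). For smooth problems, Hanzely et al. recover *locally* the rate $\sigma_1$ of the Hessian at the optimum. Subspace correction theory handles constraints by assuming a stable decomposition that respects them (Badea et al., 2003; Jiang et al., 2025).

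A separable term can add diagonal curvature or freeze coordinates. The most one can hope for is therefore $\sigma^{quad}$, the worst value of $\sigma_1$ over nonnegative diagonal perturbations of the Hessian. The closest results we know support this hope. Nishihara et al. (2014) bound the global rate of alternating projections between two polyhedra by the worst linear rate over pairs of faces. Gladin & Ibodova (2026) show that the contraction factor of a cyclic coordinate sweep on a quadratic remains valid under box constraints. We ask whether such a principle holds for SDNA, whose blocks overlap.

### 1.1 Contributions

We determine how much the quadratic rates imply. **The rate $(\sigma^{quad}/24)^{n-1}$ holds for every separable convex term and every sampling, and the exponent $n-1$ is exact** (Section 2). This bound contains no condition number.

A poor one-step rate could be a short-lived effect. We show in Section 3 that it need not be: **with bound constraints and a uniform sampling, the method can take $2^{\Omega(\sqrt n)}$ iterations to halve the error, although $\sigma^{quad}\ge1/100$.** In particular, it converges at a constant rate on the affine hull of every face of the feasible set.

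In Section 4 we treat ERM with standard minibatches. **On the same data, all 1-smooth quadratic losses are solved at a constant rate, while a squared hinge loss needs polynomially many passes.** The condition number there is only $O(n)$. On these data, **the rate $\sigma_1^{prox}$ of Qu et al. is optimal up to a factor $O(n^{\varepsilon})$** among rates valid for all separable terms.

Our iteration bounds concern the time needed to reduce the error by a constant factor, not the asymptotic tail. The statements about Section 4 refer to minibatches that contain a fixed fraction of the data. We leave open whether standard minibatches admit a superpolynomial gap, and whether $2^{\Omega(\sqrt n)}$ can be raised to match the upper bound $2^{O(n)}$.

### 1.2 Notation

**Vectors.** We write $\mathbf 1$ for the all-ones vector, $e_i$ for the standard basis vectors, $x\circ y$ for the entrywise product, and $r_+=\max(r,0)$.

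**Matrices.** $\mathbf D(w)$ is the diagonal matrix with diagonal $w$, and $\|x\|_{\mathbf M}^2=x^\top \mathbf Mx$.

**Subsets of coordinates.** For $S\subseteq[n]$, the matrix $\mathbf M_S$ is the principal submatrix on $S$, padded with zeros. Its inverse on $S$, padded in the same way, is $(\mathbf M_S)^{-1}$. Both vanish if $S=\emptyset$. A *sampling* $\hat S$ is a random subset of $[n]$. It is *uniform* if $\mathbf{Prob}(i\in\hat S)$ has the same value $p$ for all $i$. It is *$\tau$-nice* if it is uniformly distributed over the sets of size $\tau$.

## 2 Minimization with an Arbitrary Separable Term

We consider the problem
$$\min_{x\in\mathbb R^n}\;F(x)=f(x)+\sum_{i=1}^n\psi_i(x_i),\qquad f(x)=\tfrac12x^\top \mathbf Mx-b^\top x,\tag{1}$$
and denote its optimal value by $F^*$. Additive constants in $F$ play no role.

**Assumption 1.** $\mathbf M\succ0$, and each $\psi_i$ is proper, closed and convex.

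**Assumption 2.** The sets $S_k$ are independent copies of a nonempty sampling $\hat S$ that contains each coordinate with positive probability.

On (1), Algorithm 1 of Qu et al. takes the form
$$x^{k+1}=\arg\min\{F(x):x_i=x_i^k\text{ for all }i\notin S_k\}.\tag{2}$$

### 2.1 Four rates

Call $\sigma$ a *valid rate* for $F$ if, for every $x^0\in\operatorname{dom}F$,
$$\mathbb E[F(x^1)]-F^*\le(1-\sigma)(F(x^0)-F^*).$$
Suppose that $\psi\equiv0$, and let $g=\nabla f(x^0)$. A step decreases $F$ by $\frac12g^\top(\mathbf M_{S_0})^{-1}g$, and the initial error is $\frac12g^\top \mathbf M^{-1}g$. The largest valid rate is thus
$$\sigma_1(\mathbf M)=\lambda_{\min}\big(\mathbf M^{1/2}\,\mathbb E[(\mathbf M_{\hat S})^{-1}]\,\mathbf M^{1/2}\big).$$
Given $\mathbf M$ and $\hat S$, put
$$\sigma^{quad}:=\inf_{w\ge0}\sigma_1(\mathbf M+\mathbf D(w)),$$
and let $\sigma^{cvx}$ be the largest rate that is valid for all $b$ and all $\psi_1,\dots,\psi_n$.

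For a uniform sampling, Theorem 3 of Qu et al. (with $\mathbf G=\mathbf M$ and $\gamma=0$) states that
$$\sigma_1^{prox}:=p\min\Big\{1,\ \lambda_{\min}\big((p^{-1}\mathbb E[\mathbf M_{\hat S}])^{-1}\mathbf M\big)\Big\}$$
is always valid. Hence $\sigma_1^{prox}\le\sigma^{cvx}\le\sigma^{quad}\le\sigma_1(\mathbf M)\le1$.

The rate $\sigma^{quad}$ already accounts for frozen coordinates. Let $\mathbf H=\mathbf M+\mathbf D(w)$ with $w\ge0$, and let $T\subseteq[n]$. Sending $w_i\to\infty$ for $i\notin T$ gives
$$\mathbb E[(\mathbf H_{\hat S\cap T})^{-1}]\succeq\sigma^{quad}\,(\mathbf H_T)^{-1}.\tag{3}$$

### 2.2 Comparison of the rates

**Theorem 1.** *For $n\ge2$, every $\mathbf M$ and every sampling satisfy $\sigma^{cvx}\ge(\sigma^{quad}/24)^{n-1}$.*

**Theorem 2.** *For all $n\ge2$ and $R\ge2$, there are $\mathbf M$ and $\hat S$ such that*
$$\sigma^{quad}\ge\frac1{100R},\qquad\sigma^{cvx}\le R^{-(n-1)}\le(100\,\sigma^{quad})^{n-1}.$$

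By Theorem 1, these examples have $\sigma^{quad}\le24/R$. Letting $R\to\infty$ shows that the exponent in Theorem 1 cannot be lowered, even at the price of a constant depending on $n$.

We need two lemmas. The first is the classical stable splitting argument (Lions, 1988; Griebel & Oswald, 2012), applied to all diagonal perturbations at once.

**Lemma 1.** *Suppose that for each $h\in\mathbb R^n$ there is a random vector $z$, supported on $\hat S$, such that*
$$\mathbb Ez=h,\qquad\mathbb E\|z\|_{\mathbf M}^2\le C\|h\|_{\mathbf M}^2,\qquad\mathbb Ez_i^2\le Ch_i^2\quad(i\in[n]).$$
*Then $\sigma^{quad}\ge1/C$.*

*Proof.* Let $\mathbf H=\mathbf M+\mathbf D(w)$ with $w\ge0$, and let $g=\mathbf Hh$. We have
$$g^\top(\mathbf H_{\hat S})^{-1}g\ge 2g^\top z/C-\|z\|_{\mathbf H}^2/C^2.$$
The right side has expectation at least $\|h\|_{\mathbf H}^2/C=g^\top \mathbf H^{-1}g/C$. ∎

All our examples are built from one quadratic form. Fix $R\ge2$, an integer $m\ge0$ and $\xi\in\{0,1\}$. For $v,t\in\mathbb R$ and $y\in\mathbb R^m$, let
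$$L_\xi(v,y,t)=v^2+\sum_{l=1}^mR^l(v-y_l)^2+R^{m+1}\Big(\xi v+\sum_{l=1}^m2^{m+1-l}y_l-t\Big)^2.\tag{4}$$
This form is positive definite. We call it a *gate*, and we call $t$ its *key*.

Put $\kappa=2^{m+1}-2$. For fixed $v$, the unique minimizer over $(y,t)$ is $y=v\mathbf 1$, $t=(\kappa+\xi)v$, and the minimum is $v^2$. A zero key makes $v$ much more expensive: for $y\ge0$,
$$L_0(v,y,0)\ge\tfrac12R^mv^2,\qquad L_1(v,y,0)\ge R^{m+1}v_+^2.\tag{5}$$
The first bound uses $(v-y_m)^2+y_m^2\ge v^2/2$. The next lemma shows that, once $y$ may change sign, $v$ and $t$ can be separated at a cost independent of $m$.

**Lemma 2.** *For every $(v,y,t)\in\mathbb R^{m+2}$ there is $\mu\in[-2,2]^m$ such that $\tilde y=\mu\circ y$ satisfies*
$$L_\xi(v,\tilde y,0)\le20R\,L_\xi(v,y,t),\qquad L_\xi(0,y-\tilde y,t)\le30R\,L_\xi(v,y,t).$$

*Proof.* Let $J\in\{1,\dots,m+1\}$ be the smallest index such that $|y_l-v|\le|v|/2$ for all $J\le l\le m$. Then
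$$L_\xi(v,y,t)\ge R^{J-1}v^2/4.$$
This follows from the term $l=J-1$ of (4) if $J>1$, and from the term $v^2$ if $J=1$.

Set $\tilde y_l=0$ for $l<J$ and $\tilde y_l=v$ for $l>J$. If $J\le m$, set
$$\tilde y_J=-\frac{2^{m+1-J}-2+\xi}{2^{m+1-J}}\,v.$$
For $l\ge J$ we have $|\tilde y_l|\le|v|\le2|y_l|$, so $\tilde y$ has the required form.

If $J\le m$, the last square in $L_\xi(v,\tilde y,0)$ vanishes. If $J=m+1$, that term is at most $R^Jv^2$. In both cases,
$$L_\xi(v,\tilde y,0)\le(1+R+\dots+R^{J-1}+4R^J)v^2\le5R^Jv^2.$$
This proves the first inequality. The second follows from the triangle inequality for $\sqrt{L_\xi}$, since $(1+\sqrt{20R})^2\le30R$. ∎

### 2.3 Example

We now prove Theorem 2. Let $m=n-2$, $x=(v,y,t)$ and $\|x\|_{\mathbf M}^2=L_1(v,y,t)$. The sampling omits either $t$ or $v$, each with probability $1/2$, and contains all other variables.

Given $h=(v,y,t)$, take $z=2(v,\tilde y,0)$ in the first case and $z=2(0,y-\tilde y,t)$ in the second. Then $\mathbb Ez=h$, and Lemma 2 gives $\mathbb E\|z\|^2_{\mathbf M}\le100R\|h\|^2_{\mathbf M}$ and $\mathbb Ez_i^2\le26h_i^2$. Lemma 1 yields $\sigma^{quad}\ge1/(100R)$.

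Now minimize $F=\frac12L_1-v$ over $x\ge0$, starting from $x^0=0$. The initial error is $1/2$. A step that omits $v$ makes no progress. A step that omits $t$ gains at most $\frac12R^{-(m+1)}$, by (5). Hence $\sigma^{cvx}\le R^{-(n-1)}$. ∎

### 2.4 Proof of Theorem 1

The main step is a quantitative form of the support reduction used in conformal decompositions (Rockafellar, 1969).

Write $\sigma=\sigma^{quad}$, assume $\sigma>0$, and fix $x\in\operatorname{dom}F$. Let $\Delta(T)$ be the decrease of $F$ obtained by minimizing over the coordinates in $T$. It is nonnegative and nondecreasing in $T$. We show by induction on $|T|\ge1$ that
$$\mathbb E\,\Delta(\hat S\cap T)\ge(\sigma/24)^{\max(1,|T|-1)}\Delta(T).\tag{6}$$
The case $T=[n]$ is the theorem.

If $\mathbf{Prob}(T\subseteq\hat S)\ge\sigma/2$, then (6) is immediate. By (3), this covers $|T|=1$. Let $x+h$ be the minimizer that defines $\Delta(T)$. If $h_i=0$ for some $i\in T$, then $\Delta(T)=\Delta(T\setminus\{i\})$ and the induction hypothesis applies. We exclude these two cases and index all vectors and matrices by $T$.

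*A quadratic model.* Define
$$\mathbf W=\mathbf D(h)\mathbf M\mathbf D(h),\qquad c_i=\psi_i(x_i)-\psi_i(x_i+h_i)-h_i\nabla_if(x+h).$$
Since $-\nabla_if(x+h)\in\partial\psi_i(x_i+h_i)$, we have $c\ge0$. Put $\mathbf H=\mathbf W+\mathbf D(c)$, $g=\mathbf H\mathbf 1$ and $G=g^\top\mathbf 1>0$. Bounding each $\psi_i$ by its chord gives
$$F(x)-F(x+z\circ h)\ge g^\top z-\tfrac12\|z\|_{\mathbf W}^2\qquad(z\in[0,1]^T),\tag{7}$$
with equality at $z=\mathbf 1$. Thus $\Delta(T)\le G$. Also, $\|\mathbf 1\|_{\mathbf W}^2\le G$.

Inequality (3) is invariant under diagonal scaling. Removing the event $T\subseteq\hat S$ from it gives
$$\mathbb E\big[(\mathbf H_{\hat S\cap T})^{-1}1_{\{T\not\subseteq\hat S\}}\big]\succeq\tfrac\sigma2\,\mathbf H^{-1}.\tag{8}$$
The same holds with $\mathbf W$ in place of $\mathbf H$.

*The case $|T|=2$.* Let $\pi_i=\mathbf{Prob}(\hat S\cap T=\{i\})$. Inverting (8) for $\mathbf W$ gives $\operatorname{diag}(\mathbf W_{ii}/\pi_i)\preceq(2/\sigma)\mathbf W$. Hence $\pi_i\ge\sigma/2$ and $\sum_i\mathbf W_{ii}/\pi_i\le2G/\sigma$. Using $z=\frac{\sigma}{2\pi_i}e_i$ in (7), we obtain
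$$\mathbb E\,\Delta(\hat S\cap T)\ge\frac{\sigma G}2-\frac{\sigma^2}8\sum_i\frac{\mathbf W_{ii}}{\pi_i}\ge\frac{\sigma G}4.$$

*The case $|T|\ge3$.* By (8), some $U\subsetneq T$ has $g^\top(\mathbf H_U)^{-1}g\ge\sigma G/2$. Normalize $(\mathbf H_U)^{-1}g$ in the $\mathbf H$-norm. This gives a vector $z$ with a zero coordinate, $\|z\|_{\mathbf W}\le1$ and $g^\top z\ge\sqrt{\sigma G/2}$.

Let $l=-\min_iz_i\ge0$ and $u=\max_iz_i\ge0$. The two vectors
$$\frac{z+l\mathbf 1}{l+u},\qquad\frac{u\mathbf 1-z}{l+u}$$
lie in $[0,1]^T$, sum to $\mathbf 1$, and each have a zero coordinate. Let $y$ be the one with the larger value of $a:=g^\top y$. Then $a\ge G/2$ and $a\ge\sqrt{\sigma G/2}/(l+u)$. Consequently,
$$\|y\|_{\mathbf W}\le\frac1{l+u}+\sqrt G\le\frac{(\sqrt2+2)\,a}{\sqrt{\sigma G}},\qquad\text{so}\qquad\|y\|_{\mathbf W}^2\le\frac{12a^2}{\sigma G}.$$
Apply (7) to $\frac{\sigma G}{12a}\,y\in[0,1]^T$. For an index $i$ with $y_i=0$, this gives
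$$\Delta(T\setminus\{i\})\ge\sigma G/24\ge\sigma\Delta(T)/24.$$
The induction hypothesis for $T\setminus\{i\}$ now yields (6). ∎

## 3 Minimization over a Box

The example of Section 2.3 has one slow step. We now use gates to make exponentially many consecutive steps slow.

**Theorem 3.** *For every integer $d\ge2$ there are an instance of (1) with $n=O(d^2)$, a uniform sampling with $p=2/3$, and a feasible nonoptimal point $x^0$ with the following properties. Each $\psi_i$ is the indicator of $[0,1]$ or $[0,\infty)$. We have $\sigma^{quad}\ge1/100$. For every realization of the sets $S_k$ and every $k\ge0$,*
$$F(x^k)-F^*\ge\Big(1-\frac{k+3}{2^d}\Big)\big(F(x^0)-F^*\big).$$

### 3.1 A binary counter

As in the example of Klee & Minty (1972), the iterates will pass by all vertices of a cube. Here the path is enforced by gates, and the cube is not deformed.

For $q\in[0,1]^d$, let $\operatorname{val}(q)=\sum_a2^{a-1}q_a$. For an integer $0\le j<2^d$, let $\beta(j)\in\{0,1\}^d$ be the vertex of value $j$. Set
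$$\theta=2^{-d-1},\qquad\eta=\frac{2^{-2d-4}}d,\qquad\delta=\frac{\eta}{15d},\qquad B=\frac{2^{d+3}}{\eta^2}.$$
We use (4) with $R=2$ and $\xi=0$. We take the smallest $m$ such that
$$\omega:=(2^{d+1-m}/\delta)^{1/2}\le2^{-d-2}\eta.$$
Then $3\le m=O(d)$.

For each $a=2,\dots,d$ there are four gates. Each gate $g$ has a parity and a list of affine functions of $q$, whose maximum we denote by $\ell_g(q)$. At an integer $j$ of the same parity, the gate is *closed* if $\beta=\beta(j)$ satisfies the condition in the last column, and *open* otherwise.

| Gate | Parity | Affine functions | Closed when |
|---|---|---|---|
| $E_a$ | even | $q_a-\theta(1-q_1)$ | $\beta_a=0$ |
| $O_a$ | odd | $q_a-1+(1-\theta)q_1$ | $\beta_a=0$ |
| $O'_a$ | odd | $q_a-\theta q_1$ and $\sum_{i<a}q_i-a+\frac32$ | $\beta_a=0$ and $\prod_{i<a}\beta_i=0$ |
| $O''_a$ | odd | $q_a-(1+\theta)q_1$ and $\frac12q_1-q_i$ for $2\le i\le a$ | $\prod_{i\le a}\beta_i=1$ |

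The table and the rule for binary incrementation give three facts.

- **(P1)** On the cube, $\ell_g\le1$, and $\ell_g$ is $2d$-Lipschitz in the maximum norm.
- **(P2)** If $g$ is closed at $j$, then $\ell_g(\beta(j))=-\theta$. If $g$ is open at $j$, then $\ell_g(\beta(j))\ge1/2$.
- **(P3)** If $g$ is closed at $j<2^d-1$, then $\ell_g(\beta(j+1))\le0$.

Gate $g$ has nonnegative variables $(v_g,y_g,t_g)$, and one nonnegative slack $u_{g,\ell}$ for each function $\ell$ in its list. Together with $q\in[0,1]^d$, this makes $O(d^2)$ variables. The objective is
$$F=\big(2^d-1-\operatorname{val}(q)\big)+\frac\delta2\|q\|^2+\frac B2\sum_g\sum_{\ell\in g}\big(\ell(q)+u_{g,\ell}-v_g\big)^2+\frac\delta2\sum_gL_0(v_g,y_g,t_g).$$
Its Hessian $\mathbf M$ is positive definite, and all four terms are nonnegative on the feasible set.

The sampling picks one of three sets, each with probability $1/3$:

1. all variables except the even keys;
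2. all variables except the odd keys;
3. the keys only.

It is uniform with $p=2/3$.

### 3.2 Complexity analysis

At any feasible point with $F\le2^d$, bounding the individual squares by $F$ gives
$$\ell_g(q)\le v_g+\frac\eta2,\qquad|v_g-y_{g,m}|\le\omega,\qquad\Big|\sum_l2^{m+1-l}y_{g,l}-t_g\Big|\le\omega.\tag{9}$$
In particular, $v_g\le t_g+2\omega$.

We say that the keys of the parity of $j$ are *$r$-aligned with $j$* if two conditions hold. Each key of a gate closed at $j$ is within $r\omega$ of $0$. Each key of a gate open at $j$ is within $r\omega$ of the interval $[\kappa/3,\kappa]$.

**Lemma 3.** *Let $j<2^d-1$, and fix the keys of the parity of $j$ at values that are $2^d$-aligned with $j$. Minimize $F$ over all other variables. At the minimizer, $F\le2^d$ and $\operatorname{val}(q)\le j+1+2^d\eta$, and the keys of the other parity are $0$-aligned with $j+1$.*

The proof is in the appendix.

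*Proof of Theorem 3.* We first bound $\sigma^{quad}$. Given $h$, apply Lemma 2 to its components in each gate. Let $h^g$ equal $(0,y_g-\tilde y_g,t_g)$ on these components and zero elsewhere, and let
$$\bar h=\sum_{g\text{ even}}h^g-\sum_{g\text{ odd}}h^g.$$
Then $\|\bar h\|_{\mathbf M}^2\le60\|h\|_{\mathbf M}^2$ and $|\bar h_i|\le3|h_i|$. On the three sets, take $z=\frac32(h-\bar h)$, $z=\frac32(h+\bar h)$ and $z=0$, respectively. Lemma 1 applies with $C=\frac32\cdot61<100$.

For the lower bound, choose even keys that are $0$-aligned with $0$, and let $x^0$ minimize $F$ over the remaining variables. By Lemma 3 and monotonicity, $F(x^k)\le2^d$ for all $k$.

Say that $x^k$ is *in state $j$* if $\operatorname{val}(q)\le j+2^d\eta$ and its two classes of keys are $k$-aligned with $j-1$ and $j$, according to parity. The point $x^0$ is in state $1$. Suppose that $x^k$ is in state $j$, where $1\le j\le k+1\le2^d-2$. There are three possible steps.

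- If the keys of the parity of $j$ are frozen, Lemma 3 puts $x^{k+1}$ in state $j+1$.
- If the other keys are frozen, Lemma 3 applied to $j-1$ puts $x^{k+1}$ in state $j$.
- If only the keys are updated, each $t_g$ becomes $\sum_l2^{m+1-l}y_{g,l}$. By (9) it moves by at most $\omega$, so $x^{k+1}$ is in state $j$.

Hence $F(x^k)\ge2^d-k-2-2^d\eta$ for $k\le2^d-2$.

The point with $q=\mathbf 1$, $(v_g,y_g,t_g)=(1,\mathbf 1,\kappa)$ and $u_{g,\ell}=1-\ell(\mathbf 1)$ shows that $0\le F^*\le\eta$. Therefore $F(x^k)-F^*\ge2^d-k-3$, while $F(x^0)-F^*\le2^d$. For larger $k$ the claim is trivial. ∎

## 4 Empirical Risk Minimization

The sampling of Section 3 was tailored to the problem. We now turn to $\tau$-nice sampling and the ERM problem
$$\min_w\ \frac1n\sum_{i=1}^n\phi_i(a_i^\top w)+\frac{\lambda}2\|w\|^2,\qquad\lambda=\frac1n.$$
With $\mathbf A=(a_1,\dots,a_n)$, the dual objective $D$ satisfies
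$$-nD(\alpha)=\tfrac12\|\mathbf A\alpha\|^2+\sum_i\phi_i^*(-\alpha_i).$$
SDNA is iteration (2) applied to $-nD$. For 1-smooth convex losses, this is an instance of (1) with $\mathbf M=\mathbf A^\top \mathbf A+\mathbf I$.

Quadratic losses with curvatures in $(0,1]$ give Hessians $\mathbf M+\mathbf D(w)$ with $w\ge0$. The rate $\sigma^{quad}$ is therefore valid for all of them, whatever the labels and weights. The squared hinge losses $\phi_i(r)=\frac12(b_i-r)_+^2$, with margins $b_i\in\mathbb R$, give
$$-nD(\alpha)=\tfrac12\alpha^\top \mathbf M\alpha-b^\top\alpha,\qquad\alpha\ge0.\tag{10}$$

### 4.1 Quadratic loss vs squared hinge loss

**Theorem 4.** *Fix $\varepsilon\in(0,1]$ and let $R=2^{6/\varepsilon}$. For every integer $N\ge8$ there are a matrix $\mathbf A$ with $n=O_\varepsilon(N^{4+\varepsilon}\log^2N)$ columns and $\|\mathbf A\|_F^2\le2n$, margins $b$, and a point $\alpha^0\ge0$ with the following properties. Let $\hat S$ be $\tau$-nice with $2N\le\tau<n$, and let $p=\tau/n$.*

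*(i) We have $\sigma^{quad}\ge p^2/(30R)$.*

*(ii) For the squared hinge losses and all $k\le p(1-p)N/32$,*
$$\mathbb E[D(\alpha^*)-D(\alpha^k)]\ge\tfrac13\big(D(\alpha^*)-D(\alpha^0)\big)>0.$$

*(iii) We have*
$$\frac{p}{4000R\,N^{3+\varepsilon}}\le\sigma_1^{prox}\le\sigma^{cvx}\le\frac2{(1-p)N^3}+2e^{-(1-p)^2N/2}.$$

Take, for instance, $\tau=\lfloor n/2\rfloor$. Quadratic losses then need $O_\varepsilon(1)$ passes per digit of dual accuracy. The squared hinge loss needs $\Omega_\varepsilon(n^{1/4-\varepsilon})$ passes for the first digit. Moreover, $\sigma_1^{prox}$ is within a factor $O_\varepsilon(N^\varepsilon)$ of $\sigma^{cvx}$.

### 4.2 The data

A scalar $s$ will have to travel from $0$ to $N$, passing a gate at each integer. Every quantity other than a key is spread over many coordinates, so that a minibatch contains a representative part of it.

Let $m$ be the smallest integer with $R^m\ge32N^3$. Then $m\ge1$ and $4^m\le13N^\varepsilon$. Put
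$$\delta=4R^{-m}\le\frac1{8N^3},\qquad\nu=(9R\,4^m)^{-1/2},\qquad r=\lceil16N^3(m+2)\nu^{-2}\rceil.$$
The coordinates of $\alpha$ consist of $N$ keys and $1+N(m+1)$ groups of size $r$. This gives the stated bound on $n$. We define the following linear functions of $\alpha$, each on its own group or key:

- $s$ is $\nu/\sqrt N$ times the sum of its group;
- $U_j$ and $Y_{j,l}$, for $j\in[N]$ and $l\in[m]$, are $\nu$ times the sums of their groups;
- $T_j$ is $2^{m+3}N^{3/2}$ times the $j$th key.

Define $\mathbf A$, with one row per square, by
$$\|\mathbf A\alpha\|^2=\frac{s^2}{N^2}+\delta\sum_{j=1}^NL_0(s+U_j,Y_j,T_j).$$
The columns in the groups of $s$, $U_j$ and $Y_{j,l}$ have squared norms at most $9\nu^2$, $8\nu^2$ and $(4+4R\,4^m)\nu^2$, respectively. All three bounds are at most $1$. A key column has squared norm $256R\,4^mN^3\le r$. Hence $\|\mathbf A\|_F^2\le2n$.

Write $v_j=s+U_j-j$. Choose $b$ so that (10) equals, up to a constant,
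$$F(\alpha)=\frac12\Big(1-\frac sN\Big)^2+\frac\delta2\sum_{j=1}^NL_0(v_j,Y_j,T_j)+\frac12\|\alpha\|^2,\qquad\alpha\ge0.\tag{11}$$

Any values $s,U_j,Y_{j,l}\in[0,N]$ can be realized with equal coordinates inside each group. These coordinates contribute at most $N^3(m+2)/(\nu^2r)\le1/16$ to $\|\alpha\|^2$. Values $T_j\in[0,\kappa N]$ contribute at most another $1/16$.

Let $\alpha^0$ realize $s=0$, $U_j=j$, $Y_j=0$, $T_j=0$ in this way. As a comparison point, take $s=N$, $U_j=0$, $Y_j=(N-j)\mathbf 1$, $T_j=\kappa(N-j)$. We obtain
$$\frac12\le F(\alpha^0)\le\frac{17}{32},\qquad0\le F^*\le\frac12\Big(\frac{\delta N^3}3+\frac18\Big)\le\frac1{12}.\tag{12}$$

### 4.3 Complexity analysis

**Lemma 4.** *If $\tau\ge2N$, the hypothesis of Lemma 1 holds with $C=30R/p^2$.*

This is proved in the appendix, and it gives part (i).

For part (ii), call gate $j$ *idle* if $Y_j=0$, $T_j=0$ and $v_j\le0$. The *front* $J(\alpha)$ is the smallest $J\in\{1,\dots,N+1\}$ such that all gates $j\ge J$ are idle.

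**Lemma 5.** *Let $\alpha\ge0$ satisfy $F(\alpha)\le1$, and let $\alpha'$ be the next iterate. Then*
$$\mathbb E\,J(\alpha')\le J(\alpha)+\frac4{p(1-p)}.$$

*Proof.* Primes denote values at $\alpha'$. By (5), a gate with $T_j=0$ contributes at least $v_j^2$ to $F$. So $T_j=0$ implies $|v_j|\le1$, both at $\alpha$ and at $\alpha'$.

Let $U_j^{in}$ be the contribution of the sampled coordinates to $U_j$, and let $Z=\max_j|U_j^{in}-pU_j|$. The inclusion indicators are negatively correlated and $\alpha\ge0$. Therefore
$$\mathbb EZ^2\le\sum_j\operatorname{Var}U_j^{in}\le p(1-p)\nu^2\|\alpha\|^2\le1.$$

Put $\rho_j=j-U_j+U_j^{in}$. Then $v_j'\ge s'-\rho_j$, with equality if the sampled coordinates of $U_j$ are zero after the step. For an idle gate we have $v_j\in[-1,0]$ and
$$\rho_j=pj+(1-p)(s-v_j)+(U_j^{in}-pU_j).$$
Thus any two idle gates $i<j$ satisfy
$$\rho_j-\rho_i\ge p(j-i)-1-2Z.\tag{13}$$

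Let $i\ge J(\alpha)$ be the first gate whose key is not sampled, with $i=N+1$ if there is none. Suppose that $i\le N$. Then $T_i'=0$, so $s'\le\rho_i+1$. Consider a gate $j\ge i+(2+2Z)/p$. By (13), we have $s'\le\rho_j$. We claim that this gate is still idle at $\alpha'$.

The coordinates of $Y_j$ and $T_j$ vanish at $\alpha$, so setting them to zero is feasible in step (2). If $v_j'>0$, do this, and also shrink the sampled coordinates of $U_j$ until $v_j'=0$. This is possible because $s'\le\rho_j$. The gate term becomes zero and the norm strictly decreases, which contradicts optimality. Hence $v_j'\le0$.

Now $L_0(v_j',0,0)\le L_0(v_j',Y_j',T_j')$, because $Y_j'\ge0$. The norm term in (11) then forces $Y_j'=0$ and $T_j'=0$. This proves the claim.

In all cases, therefore, $J(\alpha')\le i+1+(2+2Z)/p$. Any $l$ given keys are all sampled with probability at most $p^l$, so $\mathbb E[i-J(\alpha)]\le p/(1-p)$. Since $\mathbb EZ\le1$, the expected advance of the front is at most $\frac1{1-p}+\frac4p\le\frac4{p(1-p)}$. ∎

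*Proof of Theorem 4(ii).* We have $J(\alpha^0)=1$ and $F(\alpha^k)\le1$ for all $k$. For $k\le p(1-p)N/32$, Lemma 5 gives $\mathbb EJ(\alpha^k)\le1+N/8\le N/4$.

An idle gate $j$ forces $s\le j$. Hence $F(\alpha)\ge\frac12(1-J(\alpha)/N)_+^2$, and Jensen's inequality gives $\mathbb EF(\alpha^k)\ge9/32$. By (12),
$$\frac{\mathbb EF(\alpha^k)-F^*}{F(\alpha^0)-F^*}\ge\frac{9/32-1/12}{17/32}>\frac13.\qquad∎$$

*Proof of Theorem 4(iii).* The matrix $p^{-1}\mathbb E[\mathbf M_{\hat S}]$ is a convex combination of $\mathbf M$ and its diagonal. Since $\mathbf M\succeq \mathbf I$, it is at most $(\max_i\mathbf M_{ii})\mathbf M$. Thus
$$\sigma_1^{prox}\ge\frac p{\max_i\mathbf M_{ii}}\ge\frac p{257R\,4^mN^3}\ge\frac p{4000R\,N^{3+\varepsilon}}.$$

For the upper bound, replace $v_j$ by $s+U_j$ in (11). This changes only $b$ and the additive constant. Start at $\alpha=0$, where $F=1/2$. The point $s=N$, $U_j=0$, $Y_j=N\mathbf 1$, $T_j=\kappa N$ has $F\le1/8$, so the initial error is at least $3/8$.

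Let $K$ be the number of unsampled keys. By (5), after one step
$$F\ge\tfrac12(1-s/N)^2+Ks^2.$$
The decrease is thus at most $1/(4KN^2)$ if $K\ge1$, and it never exceeds $1/2$. Hoeffding's (1963) inequality for sampling without replacement gives
$$\mathbf{Prob}\big(K<(1-p)N/2\big)\le e^{-(1-p)^2N/2}.$$
The expected decrease is therefore at most $\frac1{2(1-p)N^3}+\frac12e^{-(1-p)^2N/2}$. Dividing by $3/8$ finishes the proof. ∎

## APPENDIX: Proof of Lemma 3

Write $\beta=\beta(j)$ and $\beta'=\beta(j+1)$. Note that $2^d\omega\le1$.

*A comparison point.* Take $q=\beta'$ and choose the gate variables as follows.

- For a closed gate with a frozen key, take $v_g=0$, $y_{g,1}=2^{-m}t_g$ and $y_{g,l}=0$ for $l\ge2$. Then $L_0\le2$.
- For an open gate with a frozen key, take $v_g=1$, $y_{g,2}=0$, $y_{g,l}=1$ for $l\ge3$, and $y_{g,1}=2^{-m}(t_g-2^{m-1}+2)$. Since $\kappa/3-1\le t_g\le\kappa+1$, we have $y_{g,1}\in[0,2]$. The last square in (4) vanishes, and $L_0\le1+2+4=7$.
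- For a gate of the other parity, take $(v_g,y_g,t_g)=(1,\mathbf 1,\kappa)$. Then $L_0=1$.

In each case put $u_{g,\ell}=v_g-\ell(\beta')$, which is nonnegative by (P1) and (P3). There are fewer than $4d$ gates, so at this point
$$F\le2^d-2-j+\tfrac\delta2(d+28d)\le2^d-2-j+\eta.$$
The minimizer therefore has $F\le2^d$ and $\operatorname{val}(q)\ge j+1-\eta$. By (9), each gate closed at $j$ satisfies
$$\ell_g(q)\le(2^d+2)\omega+\eta/2\le\eta.\tag{14}$$

*The minimizer is close to $\beta'$.* Let $\rho=|q_1-\beta_1'|$, and define
$$\gamma_a=\beta_a'+\rho(\beta_a-\beta_a')+\theta\rho+\eta-q_a.$$
We claim that $\gamma_a\ge0$ for all $a$. This is clear for $a=1$, and also when $\beta_a=\beta_a'=1$. For even $j$, the remaining case is $(\beta_a,\beta_a')=(0,0)$, and it follows from (14) for $E_a$. For odd $j$, the cases $(0,1)$, $(0,0)$ and $(1,0)$ follow from (14) for $O_a$, $O_a'$ and $O_a''$, respectively.

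Summing with weights $2^{a-1}$ gives
$$0\le\sum_a2^{a-1}\gamma_a\le j+1-\operatorname{val}(q)-\frac\rho2+(2^d-1)\eta\le2^d\eta-\frac\rho2.$$
It follows that $\operatorname{val}(q)\le j+1+2^d\eta$, that $\rho\le2^{d+1}\eta$, and that $\gamma_a\le2^d\eta$. Hence
$$|q_a-\beta_a'|\le\rho+\theta\rho+\eta+\gamma_a\le2^{d+2}\eta.$$
By (P1), every gate satisfies $|\ell_g(q)-\ell_g(\beta')|\le2d\cdot2^{d+2}\eta=\theta\le1/8$.

*The other keys.* Let $g$ have the parity of $j+1$, so that all its variables are optimized. Then $t_g=\kappa v_g$, and $v_g$ minimizes
$$\frac B2\sum_{\ell\in g}(\ell(q)-v)_+^2+\frac\delta2v^2\qquad\text{over }v\ge0.$$
If $g$ is closed at $j+1$, then (P2) gives $\ell_g(q)\le0$, so $v_g=t_g=0$. If $g$ is open at $j+1$, then $3/8\le\ell_g(q)\le1$. In this case $0<v_g\le1$, and stationarity gives $\delta v_g\ge B(\ell_g(q)-v_g)$. Thus $v_g\ge\frac38\cdot\frac B{B+\delta}\ge\frac13$, and $t_g\in[\kappa/3,\kappa]$. ∎

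## APPENDIX: Proof of Lemma 4

Fix $h\in\mathbb R^n$, and let $s,U_j,Y_j,T_j$ be evaluated at $h$. Apply Lemma 2 to $(s+U_j,Y_j,T_j)$, obtaining $\tilde Y_j=\mu_j\circ Y_j$. We construct $z$ in two stages.

*Sampling the keys.* Let $\zeta_j=1/p$ if key $j$ is sampled, and $\zeta_j=0$ otherwise. Obtain $h'$ from $h$ by multiplying key $j$ by $\zeta_j$ and the group of $Y_{j,l}$ by $1+(\zeta_j-1)(1-\mu_{j,l})$. The argument of gate $j$ becomes
$$(s+U_j,Y_j,T_j)+(\zeta_j-1)(0,Y_j-\tilde Y_j,T_j).$$
The variable $\zeta_j-1$ has mean zero and variance $1/p-1$. Lemma 2 therefore gives
$$\mathbb Eh'=h,\qquad\mathbb E\|\mathbf Ah'\|^2\le\frac{30R}p\|\mathbf Ah\|^2,\qquad\mathbb E(h_i')^2\le\frac9p\,h_i^2.$$

*Sampling the other coordinates.* Condition on the set of sampled keys. The rest of the minibatch is a uniformly random set $S'$ of fixed size among the other $n-N$ coordinates. Its inclusion probability is
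$$p'\ge\frac{\tau-N}{n-N}\ge\frac p2.$$
Let $z_i=h_i'$ on the keys, $z_i=h_i'/p'$ on $S'$, and $z_i=0$ elsewhere. Then $z$ is supported on $\hat S$ and has conditional mean $h'$.

Put $\chi=\mathbf{Prob}(i,j\in S')/p'^2\in[0,1]$ for $i\ne j$. For any vectors $c_i$,
$$\mathbb E\Big\|\frac1{p'}\sum_{i\in S'}c_i\Big\|^2=\chi\Big\|\sum_ic_i\Big\|^2+\Big(\frac1{p'}-\chi\Big)\sum_i\|c_i\|^2.$$
The variance of this estimator is thus at most $\sum_i\|c_i\|^2/p'$. Take $c_i=h_i'a_i$, and recall that $\|a_i\|\le1$ outside the keys. This gives
$$\mathbb E\big[\|\mathbf Az\|^2\,\big|\,\text{keys}\big]\le\|\mathbf Ah'\|^2+\frac2p\|h'\|^2.$$

Removing the conditioning, we obtain $\mathbb Ez=h$, $\mathbb Ez_i^2\le18h_i^2/p^2$, and
$$\mathbb E\|z\|_{\mathbf M}^2\le\frac{30R}p\|\mathbf Ah\|^2+\frac{36}{p^2}\|h\|^2\le\frac{30R}{p^2}\|h\|_{\mathbf M}^2.\qquad∎$$
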